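# A Short Proof of Convergence of the dqds Algorithm for Singular Value Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short and self-contained proofs are given for the convergence theorems of Aishima, Matsuo, Murota and Sugihara on the differential quotient difference with shift (dqds) algorithm. The algorithm is applied, in exact arithmetic, to a real bidiagonal matrix of order at least two with nonzero bidiagonal entries. It converges whenever each shift is nonnegative and less than the square of the current smallest singular value. With the Johnson bound shift, the two entries in the last column tend to zero with order 1.5. The first theorem follows from one monotonicity relation, and the second from one further inequality.

## 1 Introduction

The singular values of a real matrix $A$ are the square roots of the eigenvalues of $A^{\mathrm T}A$. They are usually computed in two stages: orthogonal transformations reduce $A$ to an upper bidiagonal matrix $B$, and an iteration then drives $B$ to diagonal form. A standard method for the second stage is the dqds algorithm of Fernando and Parlett [3], a variant of Rutishauser's qd algorithm that is implemented in LAPACK.

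Aishima, Matsuo, Murota and Sugihara [1] proved two theorems on this algorithm for matrices with nonzero bidiagonal entries. The first gives global convergence for all nonnegative shifts below the square of the current smallest singular value. The second gives the order of convergence, 1.5, when the shift is taken from the Johnson bound [4]. Their survey [2] compares the first theorem with Rutishauser's theorem on the shifted Cholesky LR method [6]. Li, Gu and Parlett [5] used techniques similar to those of [1] to obtain order 1.5 for another shift.

Most of the work in [1] goes into the second theorem. The Johnson shift is zero when the bound is not positive, and this case is excluded first. One lemma shows that the last diagonal entry tends to zero. Another shows that the bound is positive infinitely often, and that its positivity eventually persists. The rate is then extracted from an identity involving three consecutive iterates, whose error term needs a further estimate.

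The aim of this paper is to prove both theorems, with the same hypotheses and conclusions, by shorter arguments.

For the rate (Theorem 5.1), we show directly that the last superdiagonal entry becomes negligible relative to the last diagonal entry. This takes a single inequality, (15), which holds whether or not the shift is zero. The limits can then be read off from one step of the algorithm, and the preparatory lemmas just described become consequences. To our knowledge this argument is new.

For global convergence (Theorem 4.1), the ideas are classical. Monotone partial traces go back to Rutishauser's analysis of the Cholesky LR method (see [2, 6]). They also give the convergence of the Toda flow, where the limits are ordered by means of the equation for the off-diagonal entries [7, Proposition 2]. A similar ordering argument appears in [1]. We apply these ideas to the trailing blocks of the bidiagonal matrix. This removes the backward induction on infinite series, the product formula and the accumulated similarity transformation used in [1]. The bound on the sum of the shifts comes out as a by-product.

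## 2 Notation

Let $m\ge2$ and

$$
B=\begin{pmatrix} b_1&b_2&&\\ &b_3&\ddots&\\ &&\ddots&b_{2m-2}\\ &&&b_{2m-1}\end{pmatrix}\in\mathbf R^{m\times m}.
$$

As in [1, 3], we work under the following hypothesis.

> **Assumption (A)** None of $b_1,\dots,b_{2m-1}$ is zero.

Changing the signs of rows and columns does not affect the singular values, so we may take every $b_k>0$. The matrix $B^{\mathrm T}B$ is positive definite and tridiagonal with nonzero off-diagonal entries. Each of its eigenvectors is therefore determined by the eigenvalue and the first component, and the singular values of $B$ satisfy

$$
\sigma_1>\dots>\sigma_m>0 .
$$

We use two textbook facts.

- A positive definite tridiagonal matrix can be written as $C^{\mathrm T}C$, where $C$ is upper bidiagonal with positive diagonal (Cholesky decomposition).
- The $k$th largest eigenvalue of a real symmetric matrix is a continuous function of the entries.

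For positive sequences, $u_n\sim v_n$ means $u_n/v_n\to1$. All limits are taken as $n\to\infty$.

## 3 The dqds algorithm

We consider the following iteration, in exact arithmetic and without termination or deflation.

**Algorithm 3.1** The dqds algorithm

Initialization: $q_k^{(0)}=b_{2k-1}^2$ $(1\le k\le m)$; $e_k^{(0)}=b_{2k}^2$ $(1\le k\le m-1)$.

For $n=0,1,\dots$:

1. Choose a shift $s^{(n)}$ and set $d_1:=q_1^{(n)}-s^{(n)}$.
2. For $k=1,\dots,m-1$, set
$$
q_k^{(n+1)}:=d_k+e_k^{(n)},\qquad e_k^{(n+1)}:=\frac{e_k^{(n)}q_{k+1}^{(n)}}{q_k^{(n+1)}},\qquad d_{k+1}:=\frac{d_k\,q_{k+1}^{(n)}}{q_k^{(n+1)}}-s^{(n)} .
$$
3. Set $q_m^{(n+1)}:=d_m$.

Put $e_0^{(n)}=e_m^{(n)}=0$. Let $B^{(n)}$ be the upper bidiagonal matrix with diagonal entries $\sqrt{q_k^{(n)}}$ and superdiagonal entries $\sqrt{e_k^{(n)}}$, and let $\sigma_{\min}^{(n)}$ be its smallest singular value. We call the shift $s^{(n)}$ *admissible* if

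$$
0\le s^{(n)}<(\sigma_{\min}^{(n)})^2 .
$$

The next lemma is the well-known description of a dqds step [1, 3].

**Lemma 3.1** (One step of the dqds algorithm). *Suppose that the bidiagonal entries of $B^{(n)}$ are positive and that $s^{(n)}$ is admissible. Then step $n$ is well defined, the bidiagonal entries of $B^{(n+1)}$ are positive, and*

$$
(B^{(n+1)})^{\mathrm T}B^{(n+1)}=B^{(n)}(B^{(n)})^{\mathrm T}-s^{(n)}I. \tag{1}
$$

*Moreover, the rhombus rules hold:*

$$
q_k^{(n+1)}+e_{k-1}^{(n+1)}=q_k^{(n)}+e_k^{(n)}-s^{(n)}\qquad(1\le k\le m), \tag{2}
$$

$$
q_k^{(n+1)}e_k^{(n+1)}=q_{k+1}^{(n)}e_k^{(n)}\qquad(1\le k\le m-1). \tag{3}
$$

*Proof.* The right-hand side of (1) is positive definite and tridiagonal with positive off-diagonal entries. Its Cholesky factor thus has positive bidiagonal entries. For the moment, let $q_k^{(n+1)}$ and $e_k^{(n+1)}$ denote their squares. Comparing entries in (1) gives (2) and (3).

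The algorithm computes these same numbers. Indeed, if $d_k=q_k^{(n+1)}-e_k^{(n)}$, then it computes $q_k^{(n+1)}$ correctly and, for $k<m$, also $e_k^{(n+1)}$ by (3). This formula for $d_k$ holds for $k=1$ by (2). It passes from $k$ to $k+1$, because (3) and (2) give

$$
d_{k+1}=q_{k+1}^{(n)}-e_k^{(n+1)}-s^{(n)}=q_{k+1}^{(n+1)}-e_{k+1}^{(n)}. \qquad\square
$$

Under Assumption (A) and with admissible shifts, the lemma applies at every step. Since $XX^{\mathrm T}$ and $X^{\mathrm T}X$ have the same eigenvalues for a square matrix $X$, equation (1) shows that the $k$th largest eigenvalue of $(B^{(n)})^{\mathrm T}B^{(n)}$ is

$$
\sigma_k^2-\sum_{l=0}^{n-1}s^{(l)}. \tag{4}
$$

## 4 Convergence of the dqds

In this section the shifts are only required to be admissible. The first theorem is [1, Theorem 4.1].

**Theorem 4.1** (Global convergence). *Suppose that $B$ satisfies Assumption* (A) *and that every shift is admissible. Then $S=\sum_{n=0}^\infty s^{(n)}$ satisfies $S\le\sigma_m^2$, and*

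$$
e_k^{(n)}\to0\quad(1\le k\le m-1),\qquad q_k^{(n)}\to\sigma_k^2-S\quad(1\le k\le m). \tag{5}
$$

*In particular, $(B^{(n)})^{\mathrm T}B^{(n)}\to\operatorname{diag}(\sigma_1^2-S,\dots,\sigma_m^2-S)$.*

*Proof.* Put $T_k^{(n)}=\sum_{j=k}^m\bigl(q_j^{(n)}+e_j^{(n)}\bigr)$, with $T_{m+1}^{(n)}=0$. Adding the equations (2) with indices $k,\dots,m$ gives

$$
T_k^{(n)}-T_k^{(n+1)}=e_{k-1}^{(n+1)}+(m-k+1)s^{(n)}\ \ge\ e_{k-1}^{(n+1)}\ \ge\ 0. \tag{6}
$$

So each $T_k^{(n)}$ is positive and nonincreasing in $n$, and hence converges. By (6), every $e_k^{(n)}$ tends to $0$. Therefore $q_k^{(n)}=T_k^{(n)}-T_{k+1}^{(n)}-e_k^{(n)}$ has a limit $q_k^{(\infty)}\ge0$.

For $k<m$, the positive sequence $e_k^{(n)}$ tends to $0$, so $e_k^{(n+1)}<e_k^{(n)}$ for infinitely many $n$. For these $n$, (3) gives $q_k^{(n+1)}>q_{k+1}^{(n)}$. Hence $q_k^{(\infty)}\ge q_{k+1}^{(\infty)}$.

Thus $(B^{(n)})^{\mathrm T}B^{(n)}$ tends to a diagonal matrix whose $k$th largest eigenvalue is $q_k^{(\infty)}$. By continuity, (4) tends to $q_k^{(\infty)}$. This proves (5), and $q_m^{(\infty)}\ge0$ gives $S\le\sigma_m^2$. $\square$

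The rates in [1, Theorem 4.2] follow at once, as they do there.

**Theorem 4.2** (Rates for admissible shifts). *Under the hypotheses of Theorem* 4.1,

$$
\frac{e_k^{(n+1)}}{e_k^{(n)}}\to\frac{\sigma_{k+1}^2-S}{\sigma_k^2-S}<1\qquad(1\le k\le m-1). \tag{7}
$$

*Hence $e_k^{(n)}$ converges linearly, except when $k=m-1$ and $S=\sigma_m^2$, in which case it converges superlinearly.*

*Proof.* By (3), the ratio equals $q_{k+1}^{(n)}/q_k^{(n+1)}$. Apply (5), noting that $\sigma_k^2>\sigma_{k+1}^2\ge S$. $\square$

## 5 Convergence rate of the dqds with the Johnson bound

The Johnson bound $\lambda^{(n)}$ and the associated shift are defined by

$$
J_k^{(n)}=\sqrt{q_k^{(n)}}-\frac12\Bigl(\sqrt{e_{k-1}^{(n)}}+\sqrt{e_k^{(n)}}\Bigr),\qquad \lambda^{(n)}=\min_{1\le k\le m}J_k^{(n)}, \tag{8}
$$

$$
s^{(n)}=\bigl(\max\{\lambda^{(n)},0\}\bigr)^2 . \tag{9}
$$

The following lemma is due to Johnson [4]. We include a proof, by the usual estimate of the quadratic form, to keep the paper self-contained.

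**Lemma 5.1** (Johnson bound). *If the bidiagonal entries of $B^{(n)}$ are positive, then $\lambda^{(n)}<\sigma_{\min}^{(n)}$. Hence the shift* (9) *is admissible.*

*Proof.* We omit the superscript $(n)$. Take a unit vector $v$ with $\|Bv\|=\sigma_{\min}$. The Cauchy–Schwarz inequality and $2v_kv_{k+1}\ge-v_k^2-v_{k+1}^2$ give

$$
\sigma_{\min}\ge v^{\mathrm T}Bv\ge\sum_{k=1}^mJ_kv_k^2\ge\lambda .
$$

If $\sigma_{\min}=\lambda$, then equality in the first step forces $Bv=\lambda v$, so $\lambda$ is a diagonal entry of the triangular matrix $B$. But $m\ge2$ implies $\sqrt{q_k}>J_k\ge\lambda$ for every $k$. $\square$

By Lemmas 3.1 and 5.1 and induction on $n$, all the shifts (9) are admissible, so Theorem 4.1 applies. We can now prove [1, Theorem 5.1].

**Theorem 5.1** (Order 1.5 for the Johnson shift). *Suppose that $B$ satisfies Assumption* (A) *and that the shifts are given by* (9). *Then $e_{m-1}^{(n)}$ and $q_m^{(n)}$ tend to $0$, and*

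$$
\lim_{n\to\infty}\frac{e_{m-1}^{(n+1)}}{(e_{m-1}^{(n)})^{3/2}}
=\lim_{n\to\infty}\frac{q_m^{(n+1)}}{(q_m^{(n)})^{3/2}}
=\lim_{n\to\infty}\frac{\sqrt{e_{m-1}^{(n)}}}{q_m^{(n)}}
=\frac1{\sqrt{\sigma_{m-1}^2-\sigma_m^2}} . \tag{10}
$$

*Taking square roots, the two bidiagonal entries in the last column of $B^{(n)}$ also tend to $0$ with order* 1.5.

*Proof.* Write

$$
x_n=\sqrt{q_m^{(n)}},\qquad y_n=\sqrt{e_{m-1}^{(n)}},\qquad z_n=\sqrt{q_{m-1}^{(n+1)}} .
$$

By Theorem 4.1,

$$
x_n\to\sqrt{\sigma_m^2-S},\qquad y_n\to0,\qquad z_n\to\gamma:=\sqrt{\sigma_{m-1}^2-S}>0. \tag{11}
$$

Also $J_k^{(n)}\to\sqrt{\sigma_k^2-S}$, and these limits strictly decrease with $k$. So, as observed in [1], $\lambda^{(n)}=J_m^{(n)}=x_n-y_n/2$ for all large $n$. For such $n$,

$$
s^{(n)}=(x_n-\delta_n)^2,\qquad\text{where }\ \delta_n=\min\{x_n,\ y_n/2\}. \tag{12}
$$

Rule (2) with $k=m$ and rule (3) with $k=m-1$ become

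$$
x_{n+1}^2+y_{n+1}^2=\delta_n(2x_n-\delta_n), \tag{13}
$$

$$
z_ny_{n+1}=x_ny_n. \tag{14}
$$

Divide (13) by $y_{n+1}^2=(x_ny_n/z_n)^2$ and use $2x_n-\delta_n\ge x_n$. By (11),

$$
1+\frac{x_{n+1}^2}{y_{n+1}^2}\ \ge\ \frac{z_n^2\,\delta_n}{x_ny_n^2}
=\frac{z_n^2}{\max\{y_n^2,\ 2x_ny_n\}}\ \longrightarrow\ \infty . \tag{15}
$$

Hence $y_n/x_n\to0$, and in particular $\delta_n=y_n/2$ for large $n$. The left-hand side of (13) is therefore $\sim x_{n+1}^2$, and the right-hand side is $x_ny_n-y_n^2/4\sim x_ny_n$. Together with (14), this gives

$$
x_{n+1}^2\sim x_ny_n\sim\gamma\,y_{n+1}. \tag{16}
$$

It follows that $x_n\to0$, so $S=\sigma_m^2$ and $\gamma=\sqrt{\sigma_{m-1}^2-\sigma_m^2}$. Finally, (16) and (14) yield

$$
\frac{y_n}{x_n^2}\to\frac1\gamma,\qquad
\frac{x_{n+1}^2}{x_n^3}\sim\frac{y_n}{x_n^2}\to\frac1\gamma,\qquad
\frac{y_{n+1}^2}{y_n^3}=\frac1{z_n^2}\cdot\frac{x_n^2}{y_n}\to\frac1\gamma .
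$$

These are the three limits in (10). $\square$

The proof also shows that $S=\sigma_m^2$ and that $s^{(n)}=(x_n-y_n/2)^2>0$ for all large $n$. Thus Lemmas 5.3–5.5 of [1] are recovered without separate arguments.

## 6 A numerical example

The following example, which is not used in the proofs, is small enough to follow by hand. Let

$$
B=\begin{pmatrix}1&2\\0&1\end{pmatrix}.
$$

Then $\sigma_1^2=3+2\sqrt2$ and $\sigma_2^2=3-2\sqrt2$, so the limit in (10) is $32^{-1/4}\approx0.420$.

Table 1 lists the iterates with the Johnson shift. The first two shifts are zero, and in these steps $\delta_n=x_n$. Inequality (15) covers them in the same way as the later steps. The ratio $y_n/x_n$ falls towards $0$, and $y_n/x_n^2$ approaches the predicted limit.

Table 1: The dqds algorithm with the Johnson shift (rounded values)

| $n$ | $s^{(n)}$ | $q_2^{(n)}$ | $e_1^{(n)}$ | $y_n/x_n$ | $y_n/x_n^2$ |
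|---|---|---|---|---|---|
| 0 | $0$ | $1$ | $4$ | $2$ | $2$ |
| 1 | $0$ | $0.2$ | $0.8$ | $2$ | $4.472$ |
| 2 | $0.110$ | $0.172$ | $2.76\times10^{-2}$ | $0.4$ | $0.963$ |
| 3 | $5.43\times10^{-2}$ | $6.12\times10^{-2}$ | $8.32\times10^{-4}$ | $0.117$ | $0.471$ |
| 4 | $6.67\times10^{-3}$ | $6.92\times10^{-3}$ | $8.99\times10^{-6}$ | $3.61\times10^{-2}$ | $0.433$ |
| 5 | $2.46\times10^{-4}$ | $2.47\times10^{-4}$ | $1.10\times10^{-8}$ | $6.67\times10^{-3}$ | $0.424$ |
| 6 | $1.65\times10^{-6}$ | $1.65\times10^{-6}$ | $4.81\times10^{-13}$ | $5.40\times10^{-4}$ | $0.421$ |

## 7 Conclusion

We have given shorter proofs of the convergence theorems of [1] for bidiagonal matrices satisfying Assumption (A). Global convergence with admissible shifts rests on the monotonicity relation (6). Order 1.5 with the Johnson shift, including the exact asymptotic constants, rests on inequality (15), which treats zero and positive shifts together.
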